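\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uco}{U^{\mathrm{co}}}
\newcommand{\Ulow}{\underline{U}}
\DeclareMathOperator{\supp}{supp}

\title{Limited Commitment with Multidimensional Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader commits to one of several subsets covering her action space and then plays a simultaneous game with a follower. Bizzotto, Hinnosaar and Vigier determine all resulting pure-strategy outcomes when actions are scalar and three regularity conditions hold. I remove these conditions and allow any compact convex action space of dimension $n$. For continuous payoffs that are strictly quasi-concave in own actions, a criterion involving $n+1$ actions characterizes all outcomes; $n+2$ subsets always suffice and are sometimes needed. The Cournot lower bound known for interval partitions fails for convex partitions of a rectangle. If $n\geq3$ and the leader's payoff is concave and continuously differentiable in her action, then, for almost every linear perturbation of that payoff, convex partitions produce every outcome that convex covers do, except possibly those at the lowest payoff. These partitions may have to be uncountable, and this last result is false for $n=2$.
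\end{abstract}

\section{Introduction}

A player who moves early can seldom settle everything in advance. A firm may fix its capacity but not its prices, or its total output but not its product mix. \citet{BHV}, henceforth BHV, model such limited commitment by a collection of subsets covering the leader's action space, called a commitment structure. The leader publicly picks one subset and must later act within it. An outcome is \emph{plausible} if it arises in a pure-strategy equilibrium under some commitment structure.

BHV work with scalar actions and reach two main conclusions. First, if the subsets form an interval partition, the leader earns at least her lowest no-commitment (or Cournot) payoff. Second, they characterize all plausible outcomes, provided that the Cournot outcome is unique and interior, all externalities have the same strict sign, and payoffs are strictly supermodular or strictly submodular. This paper removes these three conditions and lets the leader control several instruments.

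An example shows that the number of instruments matters. The leader chooses $x_1\in[-2,2]$ and $x_2\in[-1,1]$. The follower chooses $y\in[-1,1]$ and wants to match $x_2$. The leader's payoff is $-(x_1+2y)^2-(x_2-x_1-2y)^2$. Her best response to $y$ is $(-2y,0)$, so without commitment all actions equal zero and she earns $0$, her highest feasible payoff. Now suppose that she must fix $x_1$ in advance while $x_2$ stays open. Then $x_2=y=1$ is a continuation equilibrium after any $x_1\geq0$, and $x_2=y=-1$ is one after any $x_1<0$. Expecting this play, she sets $x_1=0$ and earns $-5$. She thus falls below her Cournot payoff, although her options partition her action space into convex sets.

In the general model, the leader's action space is a compact convex set of dimension $n$. As in BHV, payoffs are continuous and strictly quasi-concave in own actions. With no further assumption, I show that an action is plausible if and only if there are $n+1$ actions, none better for the leader once the follower responds, from which she has no common profitable deviation (Theorem~\ref{thm:all}). Every plausible outcome arises under a partition with at most $n+2$ elements, and this number cannot be lowered. For $n=1$, this completes the characterization of plausible outcomes in BHV's own model.

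For commitment structures made of convex sets, I also assume that the leader's payoff is concave and continuously differentiable in her action. If the sets may overlap, the attainable actions are those paying at least a threshold $\Uco$, defined by first-order conditions (Theorem~\ref{thm:convex}). On the line, forbidding overlaps is what secures the Cournot bound. From dimension three onward, it makes almost no difference: for almost every linear perturbation of the leader's payoff, each action paying more than $\Uco$ arises under a convex partition (Theorem~\ref{thm:simple} and Proposition~\ref{prop:generic}). This statement fails in the plane, and it fails for countable partitions. For finite convex partitions in any dimension, I identify exactly those that preserve the Cournot bound in every game. The paper closes with an application to multiproduct duopoly.

The closest work is BHV, whose model and terminology I adopt. Theorems~\ref{thm:simple}--\ref{thm:all} below are the counterparts of their Theorems 1--3. Earlier work on commitment to subsets either fixes a particular technology \citep{Spence,Saloner} or lets players choose their own restrictions \citep{BHR,Renou}. Multidimensional commitment has been studied through mixed strategies: \citet{vSZ} treat full commitment, and \citet{Conitzer} lets the leader in a finite game commit only to the probabilities of given groups of actions.

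Several tools come from elsewhere. The bound $n+1$ rests on the theorem of \citet{Helly}. The balanced lotteries that define $\Uco$ solve an expected variational inequality in the sense of \citet{Zhang}, a relative of coarse correlated equilibrium \citep{MV}. The duality behind Lemma~\ref{lem:dual} appears in \citet[Proposition 3.7]{Anag}. Finally, partitioning space into curves by transfinite induction is a known technique \citep{CC,JW}, which I adapt to segments that must satisfy incentive constraints.

\section{The Model}

\subsection{Setup}

The leader's action space $\X\subset\R^n$ is compact and convex, with non-empty interior. The follower's action space $\Y$ is a non-empty compact convex subset of a Euclidean space. Their payoffs $u(x,y)$ and $v(y,x)$ are continuous, and each is strictly quasi-concave in its first argument. These assumptions hold throughout.

A \emph{commitment structure} (CST) is a family $K$ of non-empty subsets of $\X$ whose union is $\X$. In the game $G(K)$, the leader first announces some $C\in K$. The players then choose $x\in C$ and $y\in\Y$ simultaneously. \emph{Equilibrium} means subgame perfect equilibrium in pure strategies. As in BHV, $K$ may be uncountable and no measurability is imposed.

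\subsection{Definitions and Notation}

A CST is \emph{convex} if its elements are convex sets, and \emph{simple} if it is moreover a partition. An action is \emph{plausible} if the leader plays it in an equilibrium of $G(K)$ for some $K$. It is \emph{convexly plausible} if $K$ can be taken convex, and \emph{simply plausible} if $K$ can be taken simple.\footnote{For $n=1$ these are BHV's plausible, I-plausible and simply-plausible actions.} The \emph{Cournot actions} are the leader's equilibrium actions under $K=\{\X\}$. They exist by Brouwer's theorem and form a compact set.

The follower's best response $R_F(x)$ is unique and continuous in $x$, so an equilibrium outcome is determined by the leader's action. Write
\[
U(x):=u\big(x,R_F(x)\big),\qquad L(x^*):=\{b\in\X: U(b)\leq U(x^*)\}.
\]
The closed segment joining $x$ and $b$ is denoted by $[x,b]$.

\subsection{Two-Instrument Example}\label{sec:example}

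The game of the introduction has $\X=[-2,2]\times[-1,1]$, $\Y=[-1,1]$, and
\[
u(x,y)=-(x_1+2y)^2-(x_2-x_1-2y)^2,\qquad v(y,x)=-(y-x_2)^2.
\]
Thus $U(x)=-(x_1+2x_2)^2-(x_1+x_2)^2$, and the unique Cournot payoff is $0$.

Two convex sets are enough to hold the leader below this payoff. Let $\hat b=\big((\sqrt3-1)/2,\,1\big)$. The gradient of $u(\cdot,1)$ at $\hat b$ is $w=(-4-2\sqrt3,\,1+\sqrt3)$, which is orthogonal to $\hat b$. The set
\[
C=\{x\in\X: w\cdot x<0\}\cup[0,\hat b]
\]
and its complement are both convex. By concavity, $\hat b$ is the leader's best action in $C$ against $y=1$. Symmetrically, $-\hat b$ is her best action in $\X\setminus C$ against $y=-1$. Hence $\hat b$ is simply plausible, while $U(\hat b)=-4-2\sqrt3$. Section~\ref{sec:beyond} shows that no convex CST yields less, and that the lowest plausible payoff is $-8$.

\section{Preliminaries}

The leader's gain from playing $x$ when the follower expects $b$ is
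\[
\eta(x,b):=u\big(x,R_F(b)\big)-U(b).
\]

\begin{definition}[BHV]\label{def:adm}
A CST $K$ and a map $\beta:K\to\X$ form an \emph{admissible pair} if, for every $C\in K$, $\beta(C)\in C$ and $\eta(\cdot,\beta(C))\leq0$ on $C$. An admissible pair \emph{implements} $x^*$ if $x^*\in\beta(K)\subseteq L(x^*)$.
\end{definition}

Admissibility says that $\big(\beta(C),R_F(\beta(C))\big)$ is a Nash equilibrium after each announcement $C$. Implementation adds that an announcement leading to $x^*$ is optimal. So $x^*$ is an equilibrium action of $G(K)$ exactly when some pair $(K,\beta)$ implements it (BHV, Lemma 1).

The next lemma reduces any family of continuation actions to $n+1$ of them. It uses Helly's theorem: if a family of compact convex subsets of $\R^n$ has empty intersection, then so does a subfamily with at most $n+1$ members.

\begin{lemma}\label{lem:helly}
Let $L\subseteq\X$ be compact, and let $f:\X\times L\to\R$ be continuous and quasi-concave in its first argument. Suppose that for each $x\in\X$ some $b\in L$ has $f(x,b)\leq0$. Then there are $b_0,\dots,b_n\in L$, not necessarily distinct, with $\min_i f(x,b_i)\leq0$ for all $x\in\X$.
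\end{lemma}

\begin{proof}
For each integer $k\geq1$, the compact convex sets $\{x:f(x,b)\geq1/k\}$, $b\in L$, have empty intersection. Helly's theorem gives $b^k_0,\dots,b^k_n\in L$ with $\min_i f(x,b_i^k)<1/k$ for all $x$. Pass to the limit along a subsequence on which these tuples converge.
\end{proof}

The counterexamples below share one construction. Given continuous maps $V:\X\to\R$ and $h:\X\to\R^n$ and a number $\delta>0$, let $\Y=\X$ and
\begin{equation}\label{eq:build}
u(x,y)=V(y)+h(y)\cdot(x-y)-\delta|x-y|^2,\qquad v(y,x)=-|y-x|^2.
\end{equation}
Then $R_F(b)=b$, $U=V$, and $\eta(x,b)=h(b)\cdot(x-b)-\delta|x-b|^2$.

\section{Simple Commitment Structures}\label{sec:simple}

The results of this section are proved in Appendix~\ref{app:simple}. Most of them use the following condition.
\begin{enumerate}
\item[\textbf{(D)}] $u$ is concave and differentiable in $x$, and $\nabla_xu$ is continuous on $\X\times\Y$.
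\end{enumerate}
Under (D), define
\[
g(b):=\nabla_xu\big(b,R_F(b)\big),\qquad \ell(x,b):=g(b)\cdot(x-b).
\]
The games \eqref{eq:build} satisfy (D), with $g=h$. Concavity gives $\eta\leq\ell$, and $\ell(x,b)$ is the right derivative of $t\mapsto\eta(b+t(x-b),b)$ at $0$. So, for a convex set $C\subseteq\X$ containing $b$,
\begin{equation}\label{eq:foc}
\eta(\cdot,b)\leq0\text{ on }C\quad\Longleftrightarrow\quad\ell(\cdot,b)\leq0\text{ on }C.
\end{equation}

A \emph{lottery} is a finitely supported probability distribution $\mu$ on $\X$, and $m(\mu)$ denotes its mean. Call $\mu$ \emph{balanced} if $\sum_b\mu(b)\ell(x,b)\leq0$ for all $x\in\X$. A point mass is balanced exactly when it sits at a Cournot action. Let
\begin{equation}\label{eq:Uco}
\Uco:=\min_{\mu\text{ balanced}}\ \max_{b\in\supp\mu}U(b).
\end{equation}

\begin{lemma}\label{lem:dual}
Suppose (D) holds. The minimum in \eqref{eq:Uco} is attained, and the following are equivalent for any action $x^*$:
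\begin{enumerate}
\item[(i)] $U(x^*)\geq\Uco$;
\item[(ii)] for each $x\in\X$, some $b\in L(x^*)$ has $\ell(x,b)\leq0$;
\item[(iii)] there are $b_0,\dots,b_n\in L(x^*)$ with $\min_i\ell(x,b_i)\leq0$ for all $x\in\X$.
\end{enumerate}
\end{lemma}

If $\mu$ is balanced, every $x$ satisfies $\ell(x,b)\leq0$ for some $b$ in its support. Call the game \emph{nondegenerate} if, for every balanced $\mu$ and every action $x\neq m(\mu)$, each neighborhood of $\supp\mu$ contains an action $b$ with $\ell(x,b)<0$. A random shock to the leader's marginal costs delivers this property.

\begin{proposition}\label{prop:generic}
Suppose (D) holds. For Lebesgue-almost every $p\in\R^n$, the game in which the leader's payoff is $u(x,y)+p\cdot x$ is nondegenerate.
\end{proposition}

Degenerate games can be handled by allowing the leader a small optimization error. Say that $x^*$ is \emph{approximately simply plausible} if for each $\varepsilon>0$ there are a simple CST $K$ and a map $\beta$ with $x^*\in\beta(K)$ such that, for all $C\in K$,
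\[
\beta(C)\in C,\qquad \eta(\cdot,\beta(C))\leq\varepsilon\text{ on }C,\qquad U(\beta(C))\leq U(x^*)+\varepsilon.
\]

\begin{theorem}\label{thm:simple}
Suppose (D) holds and $n\geq3$.
\begin{enumerate}
\item[(i)] Every simply-plausible action $x^*$ satisfies $U(x^*)\geq\Uco$. If the game is nondegenerate, every action with $U(x^*)>\Uco$ is simply plausible.
\item[(ii)] Whether or not the game is nondegenerate, $x^*$ is approximately simply plausible if and only if $U(x^*)\geq\Uco$.
\end{enumerate}
\end{theorem}

When $n=1$, BHV's Theorem 1 requires $L(x^*)$ to contain a Cournot action, lying on the side toward which the leader wishes to deviate from $x^*$. Neither requirement survives when $n\geq3$.

The idea of the construction is to join each action $x$ with $U(x)>U(x^*)$ to an action $b\in L(x^*)$ with $\ell(x,b)<0$. If the leader announces $[x,b]$, playing $b$ is a continuation equilibrium, and she gains nothing. The difficulty is to keep the segments disjoint. They are chosen one at a time. Seen from $x$, each earlier segment blocks only directions within one plane, and fewer than continuum many planes cannot fill an open set when $n\geq3$. Nondegeneracy supplies an open set of suitable endpoints $b$ for all but at most one $x$, which is treated first.

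The next result explains the qualifications in part (i).

\begin{proposition}\label{prop:sharp}
For each $n\geq2$ there is a nondegenerate game satisfying (D), with an action $x^*$ that pays more than $\Uco$ and less than every Cournot action, such that:
\begin{enumerate}
\item[(i)] if $n=2$, then $x^*$ is not simply plausible;
\item[(ii)] $x^*$ is not an equilibrium action under any finite or countable simple CST;
\item[(iii)] some action paying at least $\Uco$ is not simply plausible.
\end{enumerate}
\end{proposition}

Finite partitions are therefore less powerful than arbitrary ones. They can still break the Cournot bound, as Subsection~\ref{sec:example} showed. Whether a given one can do so is a matter of geometry.

\begin{proposition}\label{prop:finite}
Let $n\geq1$ and let $K$ be a finite simple CST. The following are equivalent:
\begin{enumerate}
\item[(i)] for all $\Y$, $u$ and $v$, every equilibrium of $G(K)$ gives the leader at least her lowest Cournot payoff;
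\item[(ii)] some element of $K$ lies in the interior, relative to $\X$, of its own closure.
\end{enumerate}
\end{proposition}

A finite interval partition always has a relatively open element, so (ii) is automatic on the line. In Subsection~\ref{sec:example} it fails, because each element contains part of the common boundary.

\section{Beyond Simple Commitment Structures}\label{sec:beyond}

I first let the convex sets overlap, and then drop convexity. In this section the dimension $n\geq1$ is arbitrary.

\subsection{Commitment Structures Comprising Only Convex Sets}

\begin{theorem}\label{thm:convex}
Suppose (D) holds. An action $x^*$ is convexly plausible if and only if $U(x^*)\geq\Uco$. In that case a convex CST with at most $n+2$ elements suffices.
\end{theorem}

\begin{proof}
Let $(K,\beta)$ implement $x^*$, with $K$ convex. Each $x$ belongs to some $C\in K$, and \eqref{eq:foc} gives $\ell(x,\beta(C))\leq0$. As $\beta(C)\in L(x^*)$, Lemma~\ref{lem:dual} yields $U(x^*)\geq\Uco$.

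Conversely, take $b_0,\dots,b_n$ as in Lemma~\ref{lem:dual}(iii). The convex sets $C_i=\{x\in\X:\ell(x,b_i)\leq0\}$ cover $\X$, and $b_i\in C_i$. Discard repeated sets, put $\beta(C_i)=b_i$, and add the element $\{x^*\}$. By \eqref{eq:foc}, the resulting pair is admissible and implements $x^*$.
\end{proof}

In the example of Subsection~\ref{sec:example}, $\ell(0,b)=4b_1^2+4b_1b_2-2b_2^2$. This is non-positive exactly on the triangle with vertices $0$ and $\big((-1\pm\sqrt3)/2,1\big)$ and on its reflection through the origin. The support of any balanced lottery meets one of these triangles. The concave function $U$ takes the values $0$ and $-4\mp2\sqrt3$ at their vertices, so $\Uco\geq-4-2\sqrt3$. The two-element partition found earlier attains this bound.

\subsection{Partitional Commitment Structures}\label{sec:all}

Condition (D) is not needed in this subsection. Let
\[
B(b):=\{x\in\X:\eta(x,b)>0\}
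\]
be the set of profitable deviations from $b$. It is convex, and it is empty exactly when $b$ is a Cournot action. Define
\begin{equation}\label{eq:Ulow}
\Ulow:=\min\Big\{\max_{0\leq i\leq n}U(b_i):\ b_0,\dots,b_n\in\X,\ \ \bigcap_{i=0}^nB(b_i)=\varnothing\Big\}.
\end{equation}
The constraint says that $\min_i\eta(x,b_i)\leq0$ for every $x$, so it defines a compact set of tuples. Repeating a Cournot action gives one such tuple. The minimum thus exists.

\begin{theorem}\label{thm:all}
An action $x^*$ is plausible if and only if $U(x^*)\geq\Ulow$. Every plausible action is an equilibrium action under a partition of $\X$ with at most $n+2$ elements.
\end{theorem}

\begin{proof}
Let $(K,\beta)$ implement $x^*$. Each $x$ lies in some $C\in K$, and then $\eta(x,\beta(C))\leq0$ with $\beta(C)\in L(x^*)$. Lemma~\ref{lem:helly}, applied to $f=\eta$, gives $b_0,\dots,b_n\in L(x^*)$ with $\bigcap_iB(b_i)=\varnothing$. Hence $U(x^*)\geq\Ulow$.

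Conversely, suppose $U(x^*)\geq\Ulow$ and let $b_0,\dots,b_n$ attain the minimum in \eqref{eq:Ulow}. Put $A=\{x^*,b_0,\dots,b_n\}\subseteq L(x^*)$. Define $\pi:\X\to A$ by $\pi(x)=x$ on $A$, and elsewhere by $\pi(x)=b_i$ for the least $i$ with $x\notin B(b_i)$.\footnote{This way of turning a cover into a partition is that of BHV's Proposition 2.} Then $\eta(x,\pi(x))\leq0$ for all $x$. So the partition $\{\pi^{-1}(a):a\in A\}$, with $\beta(\pi^{-1}(a))=a$, is admissible and implements $x^*$.
\end{proof}

When $n=1$, a non-empty $B(b)$ is an interval with $b$ as an endpoint, and the criterion is a comparison of two intervals.

\begin{corollary}
Let $n=1$. An action $x^*$ is plausible if and only if there are $b,b'\in L(x^*)$, possibly equal, with $B(b)\cap B(b')=\varnothing$. A partition with at most three elements then suffices.
\end{corollary}

BHV's Theorem 3 gives the lowest plausible payoff, and the bound of three elements, under their three regularity conditions. Their construction corresponds to taking $b'$ at the far end of $B(b)$. The corollary also covers multiple or corner Cournot outcomes, externalities of varying sign, and non-monotone best responses.

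In the example of Subsection~\ref{sec:example}, $0\notin B(b)$ if and only if $U(b)\geq-8b_2^2$. Hence $\Ulow\geq-8$. The action $b=\big((\sqrt{15}-3)/2,1\big)$ has $U(\pm b)=-8$. The set $B(b)\cap B(-b)$ is convex, is symmetric about $0$, and omits $0$, so it is empty. Therefore $\Ulow=-8$.

The number of elements in Theorems~\ref{thm:convex} and~\ref{thm:all} is optimal. The proof is in Appendix~\ref{app:all}.

\begin{proposition}\label{prop:count}
For each $n\geq1$, some game satisfying (D) has a convexly plausible action that is not an equilibrium action under any CST with fewer than $n+2$ elements.
\end{proposition}

\section{Application}\label{sec:app}

Two identical firms each choose quantities of $n$ goods in $[0,\bar q]^n$. With linear demand and quadratic costs, profits take the form
\[
u(x,y)=x\cdot(a-Dy)-\tfrac12\,x\cdot Qx,\qquad v(y,x)=u(y,x).
\]
Here $D$ is the matrix of inverse-demand slopes, and $2D-Q$ measures economies of scale and scope. Assume that $D$ and $Q$ are symmetric and positive definite, and let $\rho$ be the largest eigenvalue of $Q^{-1}D$. If $\rho<1$, the Cournot outcome is unique, with both firms producing the same vector $x^C$.

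\begin{proposition}\label{prop:duopoly}
Suppose $\rho<1$ and $x^C$ is interior.
\begin{enumerate}
\item[(i)] The simply-plausible actions and the convexly plausible actions both form the set $\{x:U(x)\geq U(x^C)\}$.
\item[(ii)] Some plausible action gives the leader less than $U(x^C)$ if and only if $\rho>1/\sqrt2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:duopoly}. In this market convex commitment never hurts the leader, and a single eigenvalue decides whether non-convex commitment can. With one good, $D=1$ and $Q=2-r$, part (ii) returns the threshold $r>2-\sqrt2$ found by BHV.

\section{Conclusion}

Continuity and strict quasi-concavity are enough to characterize the plausible outcomes in any finite dimension. By contrast, the guarantee that every simple commitment structure gives the leader her lowest Cournot payoff depends on her action being scalar.

The results on simple structures leave some questions open. I do not characterize the simply-plausible actions in the plane, where neither the Cournot bound nor Theorem~\ref{thm:simple}(i) holds. For $n\geq3$, Theorem~\ref{thm:simple} guarantees only approximate implementation at the payoff $\Uco$ and in degenerate games. Its partitions also rely on the axiom of choice, and I do not know whether they can be chosen in a Borel measurable way.

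\appendix

\section{Appendix of Section \ref{sec:simple}}\label{app:simple}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $L\subseteq\X$ be non-empty and compact. I first show that (ii) and (iii), with $L$ in place of $L(x^*)$, are each equivalent to the existence of a balanced lottery on $L$.

A balanced lottery on $L$ gives (ii), and (ii) gives (iii) by Lemma~\ref{lem:helly}. Assume (iii). As $\ell$ is affine in $x$, the set $\{(\ell(x,b_i))_{i=0}^n:x\in\X\}$ is convex, and it misses the open positive orthant of $\R^{n+1}$. Separating the two sets yields a non-zero vector $\lambda\geq0$ with $\sum_i\lambda_i\ell(x,b_i)\leq0$ on $\X$. Once normalized, $\lambda$ defines a balanced lottery on $\{b_0,\dots,b_n\}$.

Taking $L=\supp\mu$ shows that \eqref{eq:Uco} may be restricted to lotteries on at most $n+1$ points. The infimum is therefore that of the continuous function $\max_iU(b_i)$ over the tuples $(b_i,\lambda_i)_{i=0}^n$ that define a balanced lottery. These tuples form a non-empty compact set, so the infimum is attained. Consequently (i) holds exactly when $L(x^*)$ carries a balanced lottery.
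\end{proof}

The next argument is in the spirit of the generic single-valuedness of monotone operators \citep{Zar}.

\begin{proof}[Proof of Proposition \ref{prop:generic}]
The perturbation preserves (D). It also preserves strict quasi-concavity whenever $u(\cdot,y)$ is strictly concave, as it is in \eqref{eq:build}.\footnote{If $u(\cdot,y)$ is only concave, the perturbed payoff is concave but may fail to be strictly quasi-concave. This is harmless. Cournot actions still exist, by Kakutani's theorem, and the proofs of Lemma~\ref{lem:dual} and Theorems~\ref{thm:simple}--\ref{thm:all} make no other use of strictness on the leader's side.} It leaves $R_F$ unchanged and replaces $\ell$ by
\[
\ell^p(x,b)=(g(b)+p)\cdot(x-b).
\]
Let $O$ be the intersection of $\X$ with a finite union of closed balls that have rational centers and radii. Let $d$ be a coordinate vector or its negative, and let $k\geq1$ be an integer. Define $Z(O,d,k)$ as the set of $p$ that admit a \emph{witness}: a Borel probability measure $\mu$ on $O$, with mean $m(\mu)$, and an action $x$ such that
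\begin{gather}
\textstyle\int\ell^p(z,b)\,\mu(\mathrm{d}b)\leq0\quad\text{for all }z\in\X,\label{eq:w1}\\
\ell^p(x,b)\geq0\quad\text{for all }b\in O,\label{eq:w2}\\
d\cdot\big(x-m(\mu)\big)\geq1/k.\label{eq:w3}
\end{gather}

If the game at $p$ is degenerate, there are a balanced $\mu$ and an action $x\neq m(\mu)$ with $\ell^p(x,\cdot)\geq0$ on a neighborhood of $\supp\mu$. That neighborhood contains some $O\supseteq\supp\mu$, so $p$ belongs to one of the countably many sets $Z(O,d,k)$. It remains to show that each such set $Z$ is null.

The set $Z$ is closed: $\X$ is compact, the probability measures on $O$ form a weakly compact set, and \eqref{eq:w1}--\eqref{eq:w3} are preserved in the limit. Fix a witness for each point of $Z$. Suppose that $p$ and $p'=p+sd$, with $s>0$, lie in $Z$ and have witnesses $(\mu,x)$ and $(\mu',x')$. By \eqref{eq:w2} at $p$ and \eqref{eq:w1} at $p'$,
\[
0\leq\int\big(\ell^p(x,b)-\ell^{p'}(x,b)\big)\,\mu'(\mathrm{d}b)=s\,d\cdot\big(m(\mu')-x\big).
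\]
With \eqref{eq:w3}, this gives $d\cdot m(\mu')\geq d\cdot m(\mu)+1/k$. All means lie in the bounded set $\X$, so $Z$ meets each line parallel to $d$ in finitely many points. By Fubini's theorem, $Z$ is null.
\end{proof}

\begin{lemma}\label{lem:segments}
Let $n\geq3$. Let $F$ be a finite family of pairwise disjoint closed segments in $\X$, single points being allowed. Let $W\subseteq\X$, and for each $x\in W$ let $O_x$ be a non-empty relatively open subset of $\X$. Then $\X$ has a partition that contains $F$ and whose other elements are segments $[x,b]$ with $x\in W$ and $b\in O_x$, or singletons outside $W$.
\end{lemma}

\begin{proof}
Let $\mathfrak c$ be the cardinality of $\R$. Well-order $W$ so that every point has fewer than $\mathfrak c$ predecessors. Starting from $F$, add at most one segment for each $x\in W$, by transfinite recursion.

If $x$ lies on a segment already chosen, add nothing. Otherwise, each earlier segment spans with $x$ an affine subspace of dimension at most $2<n$, and so lies in a hyperplane through $x$. This gives fewer than $\mathfrak c$ hyperplanes. Since $\X$ is convex with non-empty interior, $O_x$ contains a ball, and hence an arc $\{c+(t,t^2,\dots,t^n):|t|<r\}$ with $r>0$. A hyperplane meets this arc in at most $n$ points, because a non-zero polynomial of degree at most $n$ has at most $n$ roots. Some point $b$ of the arc therefore lies on none of the hyperplanes. The segment $[x,b]$ meets each hyperplane only at $x$, so it misses all earlier segments. Add it.

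The resulting segments are pairwise disjoint and cover $W$. Make each remaining point a singleton.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Write $W_0=\{x\in\X:U(x)>U(x^*)\}$.

\emph{Part (i).} If $x^*$ is simply plausible, \eqref{eq:foc} gives condition (ii) of Lemma~\ref{lem:dual}, so $U(x^*)\geq\Uco$.

Now let the game be nondegenerate and let $U(x^*)>\Uco$. Choose a balanced lottery $\mu$ with $U<U(x^*)$ on its support, and write $m=m(\mu)$. The set
\[
O_x=\{b\in\X:U(b)<U(x^*),\ \ell(x,b)<0\}
\]
is relatively open. By nondegeneracy it is non-empty for every $x\neq m$.

If $m\notin W_0$, put $F=\{\{x^*\}\}$ and $W=W_0$. Do the same if $O_m\neq\varnothing$. In the remaining case, $m\neq x^*$ and $\ell(m,\cdot)\geq0$ on $\supp\mu$. Since $\mu$ is balanced, $\ell(m,\cdot)=0$ on $\supp\mu$. Since $m$ is the mean, some $b^\circ\in\supp\mu$ satisfies $(b^\circ-m)\cdot(x^*-m)\leq0$, which implies $x^*\notin[m,b^\circ]$. In this case put $F=\{\{x^*\},[m,b^\circ]\}$ and $W=W_0\setminus\{m\}$.

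Let $K$ be the partition given by Lemma~\ref{lem:segments}. It is simple and contains $\{x^*\}$. Each of its elements is either a singleton in $L(x^*)$, or a segment $[x,b]$ with $b\in L(x^*)$ and $\ell(x,b)\leq0$. Let $\beta$ select the unique point in the first case and $b$ in the second. For $t\in[0,1]$,
\begin{equation}\label{eq:along}
\eta\big(b+t(x-b),b\big)\leq t\,\ell(x,b).
\end{equation}
So $(K,\beta)$ is admissible and implements $x^*$.

\emph{Part (ii).} Let $U(x^*)\geq\Uco$ and $\varepsilon>0$. By Lemma~\ref{lem:dual}, the relatively open set
\[
O_x=\{b\in\X:U(b)<U(x^*)+\varepsilon,\ \ell(x,b)<\varepsilon\}
\]
is non-empty for every $x$. Apply Lemma~\ref{lem:segments} with $F=\{\{x^*\}\}$ and $W=W_0$, and define $\beta$ as before. By \eqref{eq:along}, this pair meets the requirements for $\varepsilon$.

Conversely, let $x^*$ be approximately simply plausible and fix $x\in\X$. For $\varepsilon=1/k$, let $b_k$ be the action assigned to the element containing $x$. That element is convex, so $\eta(b_k+t(x-b_k),b_k)\leq1/k$ for all $t\in[0,1]$. Also $U(b_k)\leq U(x^*)+1/k$. Any limit point $b$ of $(b_k)$ thus lies in $L(x^*)$ and has $\eta(\cdot,b)\leq0$ on $[x,b]$. By \eqref{eq:foc}, $\ell(x,b)\leq0$. Lemma~\ref{lem:dual} now gives $U(x^*)\geq\Uco$.
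\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\X=[-3,3]^n$, and let $e$ and $f$ be the first two coordinate vectors. Start from the game \eqref{eq:build} with $V(y)=\min\{|y-e|,|y+e|\}$, $h(y)=y$ and $\delta=1$. Fix $\varepsilon\in(0,1/3)$, to be taken small. By Proposition~\ref{prop:generic}, there is a vector $p$ with $|p|\leq\varepsilon/(24\sqrt n)$ and $p\cdot e\geq0$ for which adding $p\cdot x$ to $u$ makes the game nondegenerate. In this game,
\[
U(b)=V(b)+p\cdot b,\qquad g(b)=b+p,\qquad |p\cdot b|\leq\varepsilon/8\ \text{ on }\X.
\]

We have $\frac12\ell(x,e)+\frac12\ell(x,-e)=p\cdot x-1<0$ on $\X$, so the even lottery on $\pm e$ is balanced. Let $x^*=(1+\varepsilon/2)e$. Then
\[
\Uco\leq U(e)\leq\varepsilon/8<U(x^*)\leq5\varepsilon/8.
\]
Hence $L(e)\subseteq L(x^*)\subseteq N_+\cup N_-$, where $N_\pm$ is the closed ball of radius $\varepsilon$ about $\pm e$.

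For $b\in N_\pm$, the difference $\ell(x,b)-(\pm x_1-1)$ tends to zero with $\varepsilon$, uniformly in $x$ and $b$. So, for small $\varepsilon$, $\ell(x,b)>0$ whenever $b\in N_\pm$ and $\pm x_1\geq3/2$. In particular, $L(x^*)$ contains no Cournot action.

Suppose that $(K,\beta)$ implements $x^*$ or $e$, with $K$ simple. Write $b(x)$ for the action assigned to the element containing $x$. By \eqref{eq:foc},
\begin{equation}\label{eq:cross}
b(x)\in N_-\ \text{ if }x_1\geq3/2,\qquad b(x)\in N_+\ \text{ if }x_1\leq-3/2.
\end{equation}
Put $a_\pm=2f\pm2e$.

\emph{Part (i).} The segments $[a_+,-e]$ and $[a_-,e]$ cross transversally at $2f/3$, which is an endpoint of neither. If $n=2$ and $\varepsilon$ is small, then $[a_+,b(a_+)]$ and $[a_-,b(a_-)]$ also cross. So $a_+$ and $a_-$ lie in the same element of $K$, contrary to \eqref{eq:cross}.

\emph{Part (ii).} Suppose that $K$ is at most countable. Let $A$ be the union of the two closed balls of radius $1/2$ about $a_\pm$, and let $T(x)=\frac13x+\frac23b(x)$. On each $C\in K$, the map $T$ is a homothety of ratio $1/3$ that takes $C$ into itself. Convex sets are Lebesgue measurable, so the sets $T(A\cap C)$ are measurable and pairwise disjoint. Summing over $C$ gives $\operatorname{vol}T(A)=3^{-n}\operatorname{vol}A$. By \eqref{eq:cross}, $T(A)$ lies in the ball of radius $1/6+2\varepsilon/3$ about $2f/3$. Comparing volumes gives $2\leq(1+4\varepsilon)^n$, which is false for small $\varepsilon$.

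\emph{Part (iii).} Suppose that $(K,\beta)$ implements $e$, and let $C$ be the element containing $e$. As $|p|<1$, we have $L(e)\cap N_+=\{e\}$. By \eqref{eq:cross}, $C$ contains the ball of radius $1/2$ about $-2e$. By convexity, it contains the ball of radius $1/3$ about $-e$, and hence $N_-$. Since $b(2e)\in N_-$, the action $2e$ belongs to $C$. But then $b(2e)=e$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Suppose that $C\in K$ satisfies (ii), and let $(K,\beta)$ be admissible. By continuity, $\eta(\cdot,\beta(C))\leq0$ on the closure of $C$, which is a neighborhood of $\beta(C)$ in $\X$. A local maximum of a strictly quasi-concave function is global, so $\beta(C)$ is a Cournot action. The leader can announce $C$, which proves (i).

Suppose that (ii) fails. Each $C\in K$ then contains a point $b_C$ that is a limit of points of $\X$ outside the closure of $C$. The elements of $K$ with empty interior lie in finitely many hyperplanes, so the closures of the other elements cover $\X$. Since $K$ is finite, $b_C$ lies in the closure of some element $C'\neq C$ with non-empty interior. A hyperplane separating $C$ from $C'$ must pass through $b_C$. Hence there is a vector $w_C$ such that $w_C\cdot(x-b_C)$ is non-positive on $C$ and positive on the interior of $C'$.

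Take the game \eqref{eq:build} with $V(y)=\min_C|y-b_C|$ and any continuous $h$ satisfying $h(b_C)=w_C$ for all $C$. By \eqref{eq:foc}, setting $\beta(C)=b_C$ gives an admissible pair, and no $b_C$ is a Cournot action. The leader earns $0$ in the corresponding equilibria, whereas every Cournot payoff is positive.
\end{proof}

\section{Appendix of Subsection \ref{sec:all}}\label{app:all}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Let $\X$ be the closed ball of radius $2$ about $0$. Let $z_0,\dots,z_n$ be the unit vertices of a regular simplex centered at $0$, so that $\sum_iz_i=0$ and $z_i\cdot z_j=-1/n$ for $i\neq j$. Put $b_i=-z_i/(2n)$ and $x^*=2z_0$. In \eqref{eq:build}, let $V$ be the distance to the set $A=\{x^*,b_0,\dots,b_n\}$, let $h$ be continuous with $h(b_i)=-z_i$ and $h(x^*)=-z_0$, and let $\delta<1/(32n)$. Then $L(x^*)=A$.

Since $\ell(x,b_i)=-z_i\cdot x-1/(2n)$, the uniform lottery on $b_0,\dots,b_n$ is balanced. By Theorem~\ref{thm:convex}, $x^*$ is convexly plausible.

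Next, $\ell(z_j,b_i)=1/(2n)$ for $i\neq j$, and $\ell(z_j,x^*)\geq1$. As $\eta\geq\ell-16\delta$, it follows that $\eta(z_j,b)>0$ for all $b\in A\setminus\{b_j\}$. In any pair implementing $x^*$, an element containing $z_j$ must therefore be assigned $b_j$. Some element is also assigned $x^*$, so $\beta$ takes $n+2$ distinct values.
\end{proof}

\section{Appendix of Section \ref{sec:app}}\label{app:duopoly}

\begin{proof}[Proof of Proposition \ref{prop:duopoly}]
Use the norm $\|z\|=(z\cdot Qz)^{1/2}$. In the associated inner product, $Q^{-1}D$ is self-adjoint with norm $\rho$, and $R_F(x)$ is the projection of $Q^{-1}(a-Dx)$ on $[0,\bar q]^n$. So the firms' common best-response map is a $\rho$-contraction, and the Cournot outcome is unique and symmetric. Interiority gives $a=(D+Q)x^C$ and $U(x^C)=\frac12\|x^C\|^2$.

For $b=x^C+z$, put $\Delta=R_F(b)-x^C$. Then $\|\Delta\|\leq\rho\|z\|$ and $g(b)=-Qz-D\Delta$, so
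\begin{align}
\ell(x^C,b)&=\|z\|^2+z\cdot D\Delta\geq(1-\rho^2)\|z\|^2,\label{eq:d1}\\
\eta(x^C,b)&=\ell(x^C,b)-\tfrac12\|z\|^2\geq\big(\tfrac12-\rho^2\big)\|z\|^2.\label{eq:d2}
\end{align}

\emph{Part (i).} By \eqref{eq:foc} and \eqref{eq:d1}, a convex element containing $x^C$ must be assigned $x^C$. Every convexly plausible action thus pays at least $U(x^C)$. Conversely, $x^C$ is simply plausible. If $x^*\neq x^C$ and $U(x^*)\geq U(x^C)$, split $\X$ into $\{x:\ell(x,x^*)\leq0\}$ and its complement, which contains $x^C$ by \eqref{eq:d1}. Assigning $x^*$ and $x^C$ to these convex sets implements $x^*$.

\emph{Part (ii).} Let $\rho^2\leq1/2$ and $U(x^*)<U(x^C)$. Choose $t\in(0,1)$ with $(1-t)U(x^C)>U(x^*)$. Expanding the quadratic payoff gives
\[
\eta\big((1-t)x^C,b\big)=(1-t)\,\eta(x^C,b)+t\big[(1-t)U(x^C)-U(b)\big].
\]
By \eqref{eq:d2}, this is positive for all $b\in L(x^*)$. The corresponding sets $B(b)$ share the point $(1-t)x^C$, so $x^*$ is not plausible.

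Now let $\rho^2>1/2$ and put $M=(Q^{-1}D)^2$. For small $z$ we have $R_F(x^C+z)=x^C-Q^{-1}Dz$. Hence $\nabla U(x^C)=DQ^{-1}Dx^C\neq0$, and
\[
B(x^C+z)=\big\{x\in\X:\|x-x^C-Mz\|<\|z-Mz\|\big\}.
\]
The set of $z$ with $\|Mz\|>\|z-Mz\|$ is open and invariant under non-zero scaling. It is non-empty, as it contains the eigenvectors of $M$ with eigenvalue $\rho^2$. It therefore contains a vector $z$ with $\nabla U(x^C)\cdot z<0$, which can be taken so small that $U(x^C+\theta z)<U(x^C)$ for all $\theta\in(0,1]$. The set $B(x^C+z)$ is at positive distance from $x^C$, whereas $B(x^C+\theta z)$ shrinks toward $x^C$ as $\theta\to0$. The two sets are disjoint for small $\theta$. Hence $\Ulow<U(x^C)$, and Theorem~\ref{thm:all} completes the proof.
\end{proof}

\end{document}
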